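\documentclass[11pt]{scrartcl}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{Lipschitz Stable Mesh Motion on Arbitrary Bounded Domains via Inverse-Distance Stiffening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving mesh methods extend a boundary displacement $g$ to the domain, often by solving $-\dv(\alpha\nabla u)=0$ with a hand-tuned or learned coefficient $\alpha$. Whether the moved mesh is valid is usually found out by experiment. We identify coefficients for which it can be guaranteed. Let $\delta$ be the distance to the boundary of a bounded open set in $\R^d$, $d\ge2$, and let $\alpha=\delta^{-\beta}$, $\beta\ge0$. We prove that $\Lip(u)\le C\Lip(g)$ holds with a constant independent of the set if and only if $\beta\ge d-1$. For these exponents the estimate also holds for Lagrange finite elements of any fixed degree on quasi-uniform simplicial meshes, and for $\beta>d-1$ on mildly graded ones. Neither convexity nor a discrete maximum principle is needed. Hence one linear solve per component moves the mesh without tangling whenever $\Lip(g)$ is below a threshold that depends on the mesh regularity, but not on the mesh size or the domain. For the spatially continuous problem, finitely many load steps give a bi-Lipschitz extension of a large displacement, provided that the maps $\mathrm{id}+sg$, $0\le s\le1$, are uniformly bi-Lipschitz on the boundary. The estimates persist for learned coefficients that satisfy three pointwise conditions. In contrast, coefficients of power-type growth that depend only on $|\nabla u|$ fold a planar domain with a re-entrant corner for some arbitrarily small smooth displacements.
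\end{abstract}

\section{Introduction}

Parts of numerical algorithms that used to be chosen by hand are increasingly learned from data. This is safest when every function in the hypothesis class has the property on which the algorithm depends, so that training only affects performance. For mesh motion in fluid-structure interaction (FSI) and shape optimization, the property is that the mesh does not tangle. In this work we describe a class of linear second order equations that comes with such a guarantee.

Let $\Omega\subset\R^d$ be a bounded open set and $g:\partial\Omega\to\R^d$ a boundary displacement. An extension operator returns $u:\overline\Omega\to\R^d$ with $u=g$ on $\partial\Omega$, and one wants $\mathrm{id}+u$ to be bi-Lipschitz. We call the operator \emph{Lipschitz stable} if
\begin{equation}\label{eq:stable}
 \Lip(u)\le C\Lip(g),
\end{equation}
where $\Lip$ is the Lipschitz constant for the Euclidean distance. Then $\mathrm{id}+u$ is bi-Lipschitz whenever $\Lip(g)<1/C$. Since every extension has $\Lip(u)\ge\Lip(g)$, no other operator can improve the Lipschitz constant by more than the factor $C$. If $C$ does not depend on $\Omega$, the operator can be applied again on the deformed domain with the same guarantee.

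Many techniques in use have the form
\begin{equation}\label{eq:pde}
 -\dv(\alpha\nabla u)=0~~\text{in }\Omega,\qquad u=g~~\text{on }\partial\Omega .
\end{equation}
The harmonic extension, $\alpha=1$, violates \eqref{eq:stable}. In particular, its gradient is in general unbounded at a re-entrant corner, such as a corner of an elastic flag in a flow \cite{SS}. Common remedies are to stiffen small cells \cite{STB}, or to let $\alpha$ depend on the distance to the boundary \cite{LY}. In \cite{JT}, inverse powers of a boundary distance,
\begin{equation}\label{eq:power}
 \alpha=\delta^{-\beta},
\end{equation}
are used with $\beta=1$ and $\beta=2$. Here $\delta=\dist(\cdot,\partial\Omega)$ always denotes the distance to the whole boundary. A robust but more expensive alternative \cite{Wick} is the biharmonic extension
\begin{equation}\label{eq:biharm}
 \Delta^2u=0~~\text{in }\Omega,\qquad u=g,~~\partial_nu=0~~\text{on }\partial\Omega .
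\end{equation}
Haubner, Hellan, Zeinhofer and Kuchta \cite{HHZK} proposed to learn $\alpha$ so that \eqref{eq:pde} imitates \eqref{eq:biharm}. They take $\alpha$ to be a function of $|\nabla u|^2$ and choose a network architecture that makes the equation well-posed. Validity of the mesh is assessed numerically.

The available guarantees have a more limited scope. Convex combination maps are injective for convex planar targets \cite{Floater}. Harmonic extension in infinitesimal steps has a positive Jacobian in the interior, but may be singular at the boundary \cite{SV}. Biharmonic functions obey a maximum principle for the gradient on Lipschitz domains in two and three dimensions, with a constant that depends on the domain \cite{PV}. The classical $W^{1,\infty}$ bounds for finite element approximations of the Laplacian on polytopes require convexity \cite{RS,DLSW,DRS}. Estimate \eqref{eq:stable} itself is classical for the constructions of Whitney \cite{Whitney} and Kirszbraun, and optimal Lipschitz extensions are used in shape optimization \cite{DHH}. The question is whether it can be obtained from an equation of the form \eqref{eq:pde} and from its standard discretization.

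We answer this question with the following results.
\begin{itemize}
\item For $\beta\ge d-1$, the extension \eqref{eq:pde}, \eqref{eq:power} satisfies \eqref{eq:stable} on every bounded open set, with $C=C(d,\beta)$ (Theorem~\ref{thm:cont}). For $0\le\beta<d-1$ there is no such constant (Proposition~\ref{prop:sharp}). Thus the exponents $1$ and $2$ are exactly the critical ones in two and three dimensions, respectively.
\item The estimate holds for finite elements, uniformly in the mesh size and the domain, on quasi-uniform meshes if $\beta\ge d-1$ and on mildly graded meshes if $\beta>d-1$ (Theorem~\ref{thm:fem}).
\item In the spatially continuous setting, load stepping gives bi-Lipschitz maps for large deformations, with bounds up to the boundary (Theorem~\ref{thm:large} and Corollary~\ref{cor:ramp}).
\item No coefficient $\alpha(|\nabla u|^2)$ of power-type growth prevents folding at a planar re-entrant corner (Proposition~\ref{prop:fold}). This includes the $p$-Laplacian and the ansatz of \cite{HHZK}.
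\end{itemize}
The positive results hold for a class of coefficients that leaves room for learning. To our knowledge, Theorem~\ref{thm:fem} is the first bound of the form \eqref{eq:stable} for a discretized linear elliptic extension that is independent of both the mesh size and the geometry.

The closest analytical work is that of David, Feneuil and Mayboroda \cite{DFM1,DFM2}. For Ahlfors regular boundaries of dimension $m$, under quantitative connectedness assumptions, they treat the weight \eqref{eq:power} with $d-m-2<\beta<d-m$ and obtain H\"older continuity at the boundary. For a hypersurface this means $|\beta|<1$. Our exponents lie outside that range, and our solutions generally have infinite energy. On a half-space, \eqref{eq:pde}, \eqref{eq:power} is the equation of Caffarelli and Silvestre \cite{CS}, studied for larger exponents in \cite{CY}. There, for $\beta=2$, the solution operator is the Fourier multiplier $(1+|\xi|x_d)e^{-|\xi|x_d}$, which is also that of \eqref{eq:biharm}. So on a half-space, $\alpha=\delta^{-2}$ reproduces the training target of \cite{HHZK} exactly.

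Section~\ref{sec:cont} treats the continuous problem and section~\ref{sec:fem} its discretization. Large deformations are discussed in section~\ref{sec:large}. The counterexamples are in appendix~\ref{app}.

\section{Distance-Weighted Extension Approach}\label{sec:cont}

Throughout, $d\ge2$ and $\Omega\subset\R^d$ is nonempty, bounded and open. We write $\cL v=-\dv(\alpha\nabla v)$, and inequalities for $\cL v$ are meant in the sense of distributions on $\Omega$. A solution of \eqref{eq:pde} is a function in $C(\overline\Omega)\cap W^{1,2}_{\mathrm{loc}}(\Omega)$ with $\cL u=0$ and boundary values $g$. For a ball $B$, we denote by $tB$ the concentric ball with $t$ times the radius.

\subsection{Choice of \texorpdfstring{$\alpha$}{alpha}}

Fix $\beta\ge d-1$, $b\ge1$ and $\kappa\ge0$. We call a locally Lipschitz function $\alpha:\Omega\to(0,\infty)$ \emph{admissible} if, almost everywhere,
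\begin{equation}\label{eq:adm}
 b^{-1}\le\delta^\beta\alpha\le b,\qquad
 \delta\,|\nabla\log\alpha|\le b,\qquad
 -\delta\,\nabla\delta\cdot\nabla\log\alpha\ge d-1+\kappa .
\end{equation}
Since $|\nabla\delta|=1$ almost everywhere in $\Omega$, the coefficient $\delta^{-\beta}$ is admissible with $b=\beta$ and $\kappa=\beta-d+1$.

In this section, positive constants $c,C$ depend only on $d,\beta,b,\kappa$. The conditions \eqref{eq:adm} are preserved by dilations, after multiplying $\alpha$ by a constant. On a ball $B(x,r)$ with $r\le\delta(x)/2$, rescaled to radius one, $\alpha^{-1}\cL$ is the negative Laplacian plus a uniformly bounded drift. On such balls, Harnack's inequality, the interior gradient estimate and the $W^{2,q}$ estimates for the Dirichlet problem therefore hold with uniform constants \cite[Ch.~8, 9]{GT}.

The geometry enters through the convex function, see \cite{Asplund},
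\[
 \Psi(x)=\tfrac12\big(|x|^2-\delta(x)^2\big)=\max_{y\in\partial\Omega}\big(x\cdot y-\tfrac12|y|^2\big).
\]
Almost everywhere, $\Pi=\nabla\Psi=x-\delta\nabla\delta$ is the point of $\partial\Omega$ nearest to $x$. The derivative $D\Pi$ is a positive semidefinite matrix-valued Radon measure. Its total variation is therefore bounded by its trace,
\begin{equation}\label{eq:nu}
 |D\Pi|\le\nu,\qquad \nu:=\Delta\Psi=d-\dv(\delta\nabla\delta)\ge0 .
\end{equation}
Testing the last formula with a cutoff function gives
\begin{equation}\label{eq:nubound}
 \nu\big(B(x,\delta(x)/4)\big)\le C\delta(x)^d\qquad\text{for }x\in\Omega .
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $\alpha$ be admissible and $0<s<1$. Then
\[
 \cL\delta\ge\frac{\alpha}{\delta}\,(\nu+\kappa),\qquad
 \cL(\delta^s)\ge s(1-s)\,\alpha\,\delta^{s-2}.
\]
\end{lemma}

\begin{proof}
We write $\alpha\nabla\delta=(\alpha/\delta)\,\delta\nabla\delta$. The product rule and \eqref{eq:nu} give
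\[
 \cL\delta=\frac{\alpha}{\delta}\big(\nu-(d-1)-\delta\nabla\delta\cdot\nabla\log\alpha\big),
\]
and the first claim follows from \eqref{eq:adm}. The second follows from the identity $\cL(\delta^s)=s\delta^{s-1}\cL\delta+s(1-s)\alpha\delta^{s-2}$.
\end{proof}

Thus $\delta^s$ is a strong barrier in the sense of Ancona \cite{Ancona}. For $\kappa=0$ the function $\delta$ need not be one, and we use the term $\nu$ instead. By \eqref{eq:nu}, $\delta$ is a strict supersolution wherever the nearest point varies, and only there does $g\circ\Pi$ fail to be constant.

\subsection{Lipschitz stability}

We use the minimal Green function $G\ge0$ of $\cL$ on $\Omega$. It is the increasing limit of the symmetric Green functions \cite{LSW} of smooth open sets exhausting $\Omega$. If $v\ge0$ is locally Lipschitz and $\cL v\ge\mu\ge0$, then
\begin{equation}\label{eq:riesz}
 \int_\Omega G(x,y)\,d\mu(y)\le v(x)\qquad\text{for all }x\in\Omega .
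\end{equation}
This holds almost everywhere by the comparison principle on the exhausting sets, and then everywhere by lower semicontinuity of the left-hand side. By \eqref{eq:riesz} for $v=\delta^{1/2}$ and Harnack's inequality, $G(x,\cdot)$ is finite and solves $\cL G(x,\cdot)=0$ in $\Omega\setminus\{x\}$.

\begin{theorem}\label{thm:cont}
There is $C_0=C_0(d,\beta,b,\kappa)$ with the following property. For every bounded open set $\Omega$, every admissible $\alpha$ and every Lipschitz $g:\partial\Omega\to\R^d$, problem \eqref{eq:pde} has a unique solution, and
\[
 \Lip(u)\le C_0\Lip(g).
\]
\end{theorem}

\begin{proof}
By linearity it suffices to treat $g\cdot e$ for unit vectors $e$. So let $g$ be scalar and $\ell=\Lip(g)$. If $u_1,u_2$ are solutions and $t>0$, then $(u_1-u_2-t)_+$ has compact support in $\Omega$. Testing with it shows that it vanishes, which proves uniqueness.

\emph{An approximate solution.} By Vitali's covering lemma there are balls $B_j=B(x_j,r_j)$, $r_j=\delta(x_j)/20$, that cover $\Omega$ and such that the balls $\frac15B_j$ are disjoint. The balls $10B_j$ have bounded overlap. If $2B_i$ meets $B_j$, then $r_i$ and $r_j$ are comparable and $B_i\subset5B_j$. Let $(\phi_j)$ be a smooth partition of unity on $\Omega$ with $\phi_j$ supported in $2B_j$ and $r_j|\nabla\phi_j|+r_j^2|D^2\phi_j|\le C$. We use an averaged version of Whitney's extension,
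\[
 w=\sum_j g_j\phi_j,\qquad g_j=\frac1{|B_j|}\int_{B_j}g(\Pi(y))\,dy .
\]
For $x\in2B_j$, $y\in B_j$ and $z\in\partial\Omega$ we have $|\Pi(y)-z|\le C|x-z|$. Hence
\begin{equation}\label{eq:w}
 |w(x)-g(z)|\le C\ell\,|x-z|\qquad\text{for }x\in\Omega,\ z\in\partial\Omega .
\end{equation}
If $2B_i$ meets $B_j$, the Poincar\'e inequality for $BV$ functions on $5B_j$ and \eqref{eq:nu} give
\[
 |g_i-g_j|\le\frac{\ell}{|B_i||B_j|}\int_{B_i}\int_{B_j}|\Pi(y)-\Pi(y')|\,dy'\,dy\le C\ell\,r_j^{1-d}\nu(5B_j).
\]
On $B_j$ we have $w-g_j=\sum_i(g_i-g_j)\phi_i$. Therefore $f=\cL w$ satisfies
\begin{equation}\label{eq:f}
 |f|\le C\ell\,\alpha(x_j)\,r_j^{-d-1}\nu(5B_j)\qquad\text{on }B_j .
\end{equation}

\emph{The correction.} Fix $x\in\Omega$. If $x\notin10B_j$, then $G(x,\cdot)$ is a nonnegative solution in $10B_j$. By \eqref{eq:f} and Harnack's inequality,
\[
 \int_{B_j}G(x,y)|f(y)|\,dy\le C\ell\int_{5B_j}G(x,y)\frac{\alpha(y)}{\delta(y)}\,d\nu(y).
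\]
By bounded overlap, Lemma~\ref{lem:barrier} and \eqref{eq:riesz} with $v=\delta$, these terms sum to at most $C\ell\delta(x)$. If $x\in10B_j$, then $\delta$ is comparable to $\delta(x)$ on $B_j$, and \eqref{eq:nubound} and \eqref{eq:f} give $|f|\le C\ell\,\delta(x)^{1/2}\alpha\,\delta^{-3/2}$ there. By \eqref{eq:riesz} with $v=\delta^{1/2}$, the union of these balls also contributes at most $C\ell\delta(x)$. Thus
\[
 \int_\Omega G(x,y)|f(y)|\,dy\le C\ell\,\delta(x).
\]
Since $f$ is locally bounded, $u=w-\int_\Omega G(\cdot,y)f(y)\,dy$ is a continuous solution of $\cL u=0$ in $\Omega$. By \eqref{eq:w},
\begin{equation}\label{eq:ubd}
 |u(x)-g(z)|\le C\ell\,|x-z|\qquad\text{for }x\in\Omega,\ z\in\partial\Omega .
\end{equation}
In particular, $u$ solves \eqref{eq:pde}.

\emph{The Lipschitz bound.} By \eqref{eq:ubd}, the oscillation of $u$ on $B(x,\delta(x)/2)$ is at most $C\ell\delta(x)$. The interior gradient estimate gives $|\nabla u|\le C\ell$. If the segment between $x,y\in\overline\Omega$ lies in $\Omega$, we integrate along it. Otherwise it contains a point $z\in\partial\Omega$, and $|u(x)-u(y)|\le C\ell(|x-z|+|z-y|)=C\ell|x-y|$.
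\end{proof}

\subsection{Choice of the neural network}

The conditions \eqref{eq:adm} are convex in $\log\alpha$ and can be built into an architecture. Let $\beta>d-1$, $\kappa=(\beta-d+1)/2$ and $D=\max_\Omega\delta$, and set
\begin{equation}\label{eq:nn}
 \alpha_\theta(x)=\delta(x)^{-\beta}\exp\mathcal N_\theta\big(x/D,\ \log(\delta(x)/D)\big).
\end{equation}
Suppose that $|\mathcal N_\theta|\le b'$ and $\Lip(\mathcal N_\theta)\le\kappa/2$. A bounded output activation and norm bounds on the weight matrices ensure this. Then $\delta|\nabla\log(\delta^\beta\alpha_\theta)|\le\kappa$, so $\alpha_\theta$ is admissible with $b=\max(e^{b'},\beta+\kappa)$. Theorems~\ref{thm:cont} and \ref{thm:fem} apply with the same constants for all such $\theta$, including on domains that were not seen in training.

\section{Discretization}\label{sec:fem}

\subsection{Setting and result}

Let $\mathcal T$ be a finite conforming mesh of closed $d$-simplices and let $\Omega$ be the interior of their union. Then $\partial\Omega$ is the union of the facets that belong to only one cell. We call the mesh \emph{$(\sigma,\epsilon)$-regular} if there is a function $h:\R^d\to(0,\infty)$ with
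\begin{equation}\label{eq:mesh}
 \Lip(h)\le\epsilon,\qquad \diam T\le h(x)\le\sigma r_T\quad\text{for }x\in T\in\mathcal T,
\end{equation}
where $r_T$ is the inradius of $T$. The case $\epsilon=0$ is quasi-uniformity. Small $\epsilon>0$ is a mild grading condition of the kind used in \cite{DLSW}. It does not restrict the ratio of the largest to the smallest cell.

Let $V_h$ be the space of continuous piecewise polynomials of degree at most $k$, where $k\ge1$. Let $V_h^0$ be the subspace with zero boundary values and $I_h$ the Lagrange interpolation. We evaluate the coefficient at the barycenters $x_T$, that is, $\alpha_h|_T=\alpha_T=\alpha(x_T)$. We assume that $g$ is the trace of a function in $V_h^d$, as it is in a monolithic FSI solver. Each component of the discrete extension $u_h\in V_h^d$ solves the symmetric positive definite problem
\begin{equation}\label{eq:fem}
 \int_\Omega\alpha_h\nabla u_h\cdot\nabla\chi\,dx=0\quad\forall\chi\in V_h^0,\qquad u_h=g~~\text{on }\partial\Omega .
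\end{equation}

\begin{theorem}\label{thm:fem}
There are $C_1,\epsilon_0>0$, depending only on $d,\beta,b,\kappa,k,\sigma$, with the following property. Let $\alpha$ be admissible and let the mesh be $(\sigma,\epsilon)$-regular. Assume that either $\epsilon=0$, or $\kappa>0$ and $\epsilon\le\epsilon_0$. Then
\[
 \Lip(u_h)\le C_1\Lip(g).
\]
In particular, if $\Lip(g)<1/C_1$, then $\mathrm{id}+u_h$ is injective on $\overline\Omega$, its Jacobian determinant is positive, and the singular values of its gradient differ from $1$ by at most $C_1\Lip(g)$.
\end{theorem}

\begin{remark}
Suppose that $\mathcal T$ is part of a conforming shape-regular mesh of a convex polytope, with any grading. Assign to each vertex the largest diameter of an adjacent cell, interpolate linearly, and extend to $\R^d$ by projecting onto the polytope. This gives a function $h_0$ whose Lipschitz constant is bounded in terms of the shape regularity. After $j$ uniform refinements \cite{Bey}, \eqref{eq:mesh} holds with $h=C2^{-j}h_0$ and $\sigma$ independent of $j$. So for $\kappa>0$, Theorem~\ref{thm:fem} applies to every such mesh after a bounded number of refinements.
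\end{remark}

\begin{remark}
On a given mesh, some restriction on $g$ beyond injectivity of $\mathrm{id}+g$ is unavoidable. If $k=1$ and a triangle has two edges on the boundary, then opening the corner between them beyond $\pi$ inverts it, whatever the extension and the mesh size.
\end{remark}

In the rest of this section, constants may also depend on $k$ and $\sigma$. We assume $\epsilon\le1/16$, and $\epsilon=0$ if $\kappa=0$. As before we take $g$ scalar. Let $u$ be the solution from Theorem~\ref{thm:cont}, and set
\[
 \ell=\Lip(g),\qquad A=\ell+\|\nabla u_h\|_{L^\infty(\Omega)}<\infty .
\]
The aim is to prove $|\nabla u_h|\le C\ell+A/2$ on every cell. We first show that $u_h-u$ grows only like $\delta^{1/4}$, up to a term caused by the grading. We then treat cells away from the boundary by comparison with harmonic functions, and cells near the boundary by a weighted energy estimate.

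\subsection{Local estimates}

We write $\|\cdot\|_T$ for the norm of $L^2(T)$. The first lemma is a discrete Caccioppoli inequality.

\begin{lemma}\label{lem:cacc}
Let $v\in V_h$ and $F\in L^2(\Omega)^d$, let $\phi\ge0$ be Lipschitz, and set $\phi_T=\max_T\phi$. If $\int\alpha_h\nabla v\cdot\nabla\chi=\int\alpha_hF\cdot\nabla\chi$ for $\chi=I_h(\phi^2v)$, then
\[
 \sum_T\alpha_T\phi_T^2\|\nabla v\|_T^2\le C\sum_T\alpha_T\Big(\|\nabla\phi\|_{L^\infty(T)}^2\|v\|_T^2+\phi_T^2\|F\|_T^2\Big).
\]
\end{lemma}

\begin{proof}
On $T$ we have $\nabla\chi=\phi_T^2\nabla v+R_T$ with $R_T=\nabla I_h((\phi^2-\phi_T^2)v)$. Since $|\phi^2-\phi_T^2|\le2\phi_T\|\nabla\phi\|_{L^\infty(T)}\diam T$ there, inverse estimates give $\|R_T\|_T\le C\phi_T\|\nabla\phi\|_{L^\infty(T)}\|v\|_T$. We insert this into the hypothesis and use Young's inequality.
\end{proof}

\begin{lemma}\label{lem:local}
Let $x\in\Omega$ and $B=B(x,r)$ with $r\le\delta(x)/4$. Assume that all cells meeting $2B$ have diameter at most $\bar h\le r/4$. Consider one of the two cases
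\begin{enumerate}
\item[(a)] $a=\alpha$, $v=u_h$ and $t=\bar h$;
\item[(b)] $a\equiv\alpha(x)$, $v=u_h-P$ with $P$ affine, and $t=r$.
\end{enumerate}
Let $U$ solve $\dv(a\nabla U)=0$ in $B$ with $U=v$ on $\partial B$. Then, for $2\le p<\infty$,
\[
 \|v-U\|_{L^p(B)}\le C_p\,r\Big((\bar h/r)^{1-1/p}\|\nabla v\|_{L^p(2B)}+\frac{t}{\delta(x)}\,A\,r^{d/p}\Big).
\]
\end{lemma}

\begin{proof}
We normalize $r=1$ and $\alpha(x)=1$, and let $q=p/(p-1)$. For $f\in C_c^\infty(B)$ with $\|f\|_{L^q}=1$, let $\zeta$ solve $-\dv(a\nabla\zeta)=f$ in $B$ with zero boundary values. Then $\|\zeta\|_{W^{2,q}(B)}\le C_p$. After extension by zero,
\begin{equation}\label{eq:shift}
 \|\nabla\zeta(\cdot+y)-\nabla\zeta\|_{L^q(\R^d)}\le C_p\bar h^{1/q}\qquad\text{for }|y|\le2\bar h .
\end{equation}
Indeed, points at distance more than $2\bar h$ from $\partial B$ contribute at most $C\bar h\|D^2\zeta\|_{L^q(B)}$. The remaining layer contributes at most $C_p\bar h^{1/q}$, by the trace inequality on concentric spheres.

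Let $\tilde\zeta$ be the mollification of $\zeta$ with radius $\bar h$. Then $\zeta_h=I_h\tilde\zeta$ belongs to $V_h^0$ and is supported in $2B$. Interpolation reproduces affine functions and is stable in the $W^{1,\infty}(T)$ seminorm. Hence, for almost every point $x'$ of a cell $T$ meeting $2B$,
\[
 |\nabla\zeta_h(x')-\nabla\zeta(x')|\le C\sup_T|\nabla\tilde\zeta-\nabla\zeta(x')|
 \le C\bar h^{-d}\int_{|y|\le2\bar h}|\nabla\zeta(x'+y)-\nabla\zeta(x')|\,dy .
\]
With \eqref{eq:shift} this gives $\|\nabla(\zeta-\zeta_h)\|_{L^q}\le C_p\bar h^{1/q}$ and $\|\nabla\zeta_h\|_{L^q}\le C_p$. In case (b) we have $\int a\nabla P\cdot\nabla\zeta_h=0$. So in both cases \eqref{eq:fem} yields
\[
 \int_Bf(v-U)=\int a\nabla v\cdot\nabla\zeta=\int a\nabla v\cdot\nabla(\zeta-\zeta_h)+\int(a-\alpha_h)\nabla u_h\cdot\nabla\zeta_h .
\]
By \eqref{eq:adm}, $|a-\alpha_h|\le Ct/\delta(x)$ on $2B$. H\"older's inequality completes the proof.
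\end{proof}

\subsection{Comparison with the continuous extension}

The next lemma takes the place of a discrete maximum principle.

\begin{lemma}\label{lem:error}
We have $|u_h-u|\le CA\,(h+\epsilon\delta)^{3/4}\delta^{1/4}$ in $\Omega$.
\end{lemma}

\begin{proof}
Fix $z\in\partial\Omega$. We first construct a function $\omega$ with
\begin{equation}\label{eq:omega}
 \cL\omega\ge c\,\alpha\,\omega/\delta^2 .
\end{equation}
If $\epsilon=0$, we take $\omega=h^{3/4}\delta^{1/4}$ and use Lemma~\ref{lem:barrier}. If $\epsilon>0$, then $\kappa>0$, and we take
\[
 \omega=\big(h(z)+\epsilon\psi\big)^{3/4}\delta^{1/4},\qquad \psi(x)=|x-z|+\frac{d-1+b}{\kappa}\,\delta(x).
\]
Since $|x-z|\ge\delta(x)$, we have $\cL|x-z|\ge-(d-1+b)\alpha/\delta$, and so $\cL\psi\ge0$ by Lemma~\ref{lem:barrier}. The function $(s,t)\mapsto s^{3/4}t^{1/4}$ is concave and increasing in both variables. The chain rule therefore gives $\cL\omega\ge\frac{\omega}{4\delta}\cL\delta$, which implies \eqref{eq:omega}.

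In both cases, $\omega\ge c(h+\epsilon\delta)^{3/4}\delta^{1/4}$ in $\Omega$, because $h(z)+\epsilon|x-z|\ge\max(h(x),\epsilon\delta(x))$. The reverse inequality holds, up to a constant, at all points for which $z$ is a nearest boundary point. As $z$ is arbitrary and $g$ can be replaced by $-g$, it suffices to show
\[
 K:=\sup_\Omega\frac{u_h-u}{\omega}\le CA .
\]
Assume $K>0$. Since $|u_h-u|\le CA\delta$, the quotient is at most $CA(\delta/h)^{3/4}$. Hence the supremum is attained at some $x_1\in\Omega$, and we are done if $\delta(x_1)\le32h(x_1)$.

Otherwise let $r=\delta(x_1)/4$, $B=B(x_1,r)$ and $\bar h=h(x_1)+2\epsilon r\le r/4$. Let $U$ be as in Lemma~\ref{lem:local}(a). The maximum principle and the gradient estimate give $|\nabla U|\le CA$ on $\frac12B$. We average over $B(x_1,\bar h)$ and apply Lemma~\ref{lem:local} with $p=4(d+1)$ to get
\begin{equation}\label{eq:close}
 |u_h-U|(x_1)\le CA\bar h+C\bar h^{-d/p}\|u_h-U\|_{L^p(B)}\le CA\bar h^{3/4}r^{1/4}\le CA\,\omega(x_1).
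\end{equation}
The function $Z=K\omega-(U-u)$ is nonnegative on $\partial B$. On $B$, both $\alpha$ and $\omega$ are comparable to their values at $x_1$, so \eqref{eq:omega} gives $\cL Z\ge cK\alpha(x_1)\omega(x_1)r^{-2}$. Comparison with a multiple of $1-|x-x_1|^2/r^2$ yields $Z(x_1)\ge cK\omega(x_1)$. On the other hand, $Z(x_1)=(u_h-U)(x_1)$ by the choice of $x_1$. Now \eqref{eq:close} gives $K\le CA$.
\end{proof}

\subsection{Cells away from the boundary}

We use a Campanato iteration that stops at the scale of the mesh. This technique is known from homogenization \cite{AL} and has been used for finite elements in \cite{Dolzmann}.

\begin{lemma}\label{lem:int}
There are constants $M\ge1$ and $\epsilon_1>0$ with the following property. If $\epsilon\le\epsilon_1$ and the cell $T$ contains a point $x_0$ with $\delta(x_0)\ge Mh(x_0)$, then $\|\nabla u_h\|_{L^\infty(T)}\le C\ell+A/2$.
\end{lemma}

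\begin{proof}
Write $\delta_0=\delta(x_0)$, $h_0=h(x_0)$ and $B_r=B(x_0,r)$. For $r\le\delta_0/4$, let $P_r$ be the best affine approximation of $u_h$ in $L^2(B_r)$, and let $X(r)=r^{-1-d/2}\|u_h-P_r\|_{L^2(B_r)}$. Then
\begin{equation}\label{eq:start}
 X(r)+|\nabla P_r|\le Cr^{-1}\osc_{B_r}u_h\le CA .
\end{equation}
Let $0<\eta\le1/32$, and suppose that $\epsilon\le\eta$ and $h_0/\eta\le r\le\delta_0/4$. Then cells meeting $B_r$ have diameter at most $2\eta r$. Put $v=u_h-P_r$. We apply Lemma~\ref{lem:cacc} with a cutoff function between $B_{r/2}$ and $B_{3r/4}$ and with $F=(\alpha(x_0)/\alpha_h-1)\nabla P_r$. Since $|F|\le CAr/\delta_0$ on $B_r$,
\[
 r^{-d/2}\|\nabla v\|_{L^2(B_{r/2})}\le C\big(X(r)+Ar/\delta_0\big).
\]
Lemma~\ref{lem:local}(b) with $p=2$ now provides a harmonic function $U$ on $B_{r/4}$ with
\[
 r^{-1-d/2}\|v-U\|_{L^2(B_{r/4})}\le C\big(\eta^{1/2}X(r)+Ar/\delta_0\big).
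\]
It follows that $r|D^2U|\le C(X(r)+Ar/\delta_0)$ on $B_{r/8}$. We approximate $U$ by its first order Taylor polynomial at $x_0$ and obtain, for $0<\vartheta\le1/8$,
\[
 X(\vartheta r)\le C\big(\vartheta+\vartheta^{-1-d/2}\eta^{1/2}\big)X(r)+C_\vartheta Ar/\delta_0 .
\]
We fix $\vartheta$, and then $\eta$, so that the factor in front of $X(r)$ is at most $1/2$.

Let $0<\tau\le1/4$, $M\ge1/(\eta\tau)$ and $r_j=\vartheta^j\tau\delta_0$. Let $J\ge0$ be the last index with $r_J\ge h_0/\eta$. Summation gives $\sum_{j\le J}X(r_j)\le2X(r_0)+CA\tau$. Moreover, $|\nabla P_{r_{j+1}}-\nabla P_{r_j}|\le C(X(r_j)+X(r_{j+1}))$. The cell $T$ lies in $B_{r_J}$ and has inradius at least $cr_J$. An inverse estimate on $T$ and \eqref{eq:start} thus yield
\[
 \|\nabla u_h\|_{L^\infty(T)}\le|\nabla P_{r_J}|+CX(r_J)\le Cr_0^{-1}\osc_{B_{r_0}}u_h+CA\tau .
\]
By Theorem~\ref{thm:cont} and Lemma~\ref{lem:error}, the right-hand side is at most
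\[
 C\ell+CA\big(\tau^{-1}(M^{-1}+\epsilon)^{3/4}+\tau\big),
\]
with $C$ independent of $\tau$, $M$ and $\epsilon$. We choose $\tau$ small, and then $M$ large and $\epsilon_1\le\eta$ small.
\end{proof}

\subsection{Cells near the boundary}

Within a few layers of the boundary, $\alpha_h$ changes by a fixed factor from cell to cell, and \eqref{eq:fem} is no longer close to \eqref{eq:pde}. Here we use a variant of the weighted Hardy inequality for arbitrary open sets \cite{Avkhadiev}. From now on, $M$ is the constant from Lemma~\ref{lem:int}.

\begin{lemma}\label{lem:bdry}
There is a constant $\epsilon_2>0$ with the following property. If $\epsilon\le\epsilon_2$ and the cell $T$ contains a point $x_0$ with $\delta(x_0)\le Mh(x_0)$, then $\|\nabla u_h\|_{L^\infty(T)}\le C\ell+A/2$.
\end{lemma}

\begin{proof}
We scale so that $h(x_0)=1$, and write $B_t=B(x_0,t)$ and $\rho=1+\delta$. Let $R\ge\max(M,8d)$ and $n\in\mathbb N$, and assume $\epsilon\le2^{-n-1}/R$. Until the last step, the constants do not depend on $R$ or $n$. On $B_{2^nR}$ we have $1/2\le h\le3/2$ and $\epsilon\delta\le1$. The barycenter of a cell meeting this ball has distance at least $c$ from the boundary of that cell. Hence $\alpha_h$ is comparable to $\rho^{-\beta}$ on these cells.

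Let $e=u_h-I_hu\in V_h^0$. By Theorem~\ref{thm:cont}, $|\nabla I_hu|\le C\ell$ and $|u-I_hu|\le C\ell h$. Together with Lemma~\ref{lem:error}, this gives
\begin{equation}\label{eq:growth}
 |e|\le CA\rho^{1/4}\qquad\text{on }\Omega\cap B_{2^nR}.
\end{equation}

\emph{A Hardy inequality.} Let $R\le t\le2^{n-1}R$, and let $v$ be a Lipschitz function on $\R^d$ that vanishes outside $\Omega\cap B_{3t/2}$. We claim that
\begin{equation}\label{eq:hardy}
 \int\rho^{-\beta-2}v^2\le C\int\rho^{-\beta}|\nabla v|^2 .
\end{equation}
The vector field $Y=\rho^{-\beta-2}\delta\nabla\delta$ satisfies $|Y|\le\rho^{-\beta-1}$. By \eqref{eq:nu} and $\beta+2\ge d+1$,
\[
 \dv Y\le\rho^{-\beta-2}\big(d-(d+1)\delta/\rho\big)\le-\tfrac12\rho^{-\beta-2}+C\,\mathbf 1_{\{\delta<2d+1\}} .
\]
We test with $v^2$ and use Young's inequality. This proves \eqref{eq:hardy} with the additional term $C\int_{\{\delta<2d+1\}}v^2$ on the right. To remove it, cover $\{\delta<2d+1\}\cap B_{3t/2}$ by the unit lattice cubes that meet it. Each cube lies in a concentric ball of radius $C$ that contains a cell of inradius at least $c$ with a facet on $\partial\Omega$. Since $v$ vanishes on this facet, the trace and Poincar\'e inequalities give $\int v^2\le C\int|\nabla v|^2$ on the ball. The balls have bounded overlap and $\rho\le C$ on them. This proves \eqref{eq:hardy}.

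\emph{Iteration.} Let $E(t)=\int_{\Omega\cap B_t}\rho^{-\beta-2}e^2$, and let $\phi$ be a cutoff function between $B_t$ and $B_{3t/2}$. We apply \eqref{eq:hardy} to $\phi e$, extended by zero, and Lemma~\ref{lem:cacc} to $e$ with $F=-\nabla I_hu$. The result is
\[
 E(t)\le Ct^{-2}\int_{\Omega\cap B_{2t}}\rho^{-\beta}e^2+C\ell^2t^d .
\]
For $\lambda>0$, the set $\{\rho\le\lambda t\}$ contributes at most $C\lambda^2E(2t)$ to the first term. By \eqref{eq:growth} and $\beta\ge d-1$, its complement contributes at most $C_\lambda A^2t^{d-\beta-3/2}\le C_\lambda A^2t^{-1/2}$. Fixing $\lambda$ small, we obtain
\[
 E(t)\le2^{-d-1}E(2t)+CA^2t^{-1/2}+C\ell^2t^d .
\]
We use this for $t=R,2R,\dots,2^{n-1}R$. Since $E(2^nR)\le CA^2(2^nR)^d$ by \eqref{eq:growth}, it follows that
\[
 E(R)\le CA^2\big(2^{-n}R^d+R^{-1/2}\big)+C\ell^2R^d .
\]
Finally, $T\subset B_R$ and $\rho\le M+2$ on $T$, so an inverse estimate gives $\|\nabla e\|_{L^\infty(T)}^2\le C(M+2)^{\beta+2}E(R)$. We choose first $R$ and then $n$ so large that the resulting factor in front of $A^2$ is at most $1/4$. The claim follows with $\epsilon_2=2^{-n-1}/R$.
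\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fem}]
Let $\epsilon_0=\min(1/16,\epsilon_1,\epsilon_2)$. Every cell is covered by Lemma~\ref{lem:int} or Lemma~\ref{lem:bdry}. Hence $A\le C\ell+A/2$, that is, $A\le C\ell$. Let $x,y\in\overline\Omega$. If the segment from $x$ to $y$ lies in $\Omega$, then $|u_h(x)-u_h(y)|\le A|x-y|$. Otherwise let $z,z'$ be its first and last points on $\partial\Omega$. Then
\[
 |u_h(x)-u_h(y)|\le A|x-z|+\ell|z-z'|+A|z'-y|\le A|x-y| .
\]
This proves the estimate, and the remaining assertions follow from it.
\end{proof}

\section{Large Deformations}\label{sec:large}

We return to the spatially continuous problem and consider incremental mesh motion, as in \cite{SV,SS,HHZK}. Let $\beta\ge d-1$. For a bounded open set $\Omega'$, let $\mathrm{Ext}_{\Omega'}$ be the solution operator of \eqref{eq:pde} on $\Omega'$ with $\alpha=\dist(\cdot,\partial\Omega')^{-\beta}$. Let $C_0=C_0(d,\beta)$ be the constant from Theorem~\ref{thm:cont}. Given boundary positions $\gamma_0=\mathrm{id},\gamma_1,\dots,\gamma_N:\partial\Omega\to\R^d$, we set $\Phi_0=\mathrm{id}$ and
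\begin{equation}\label{eq:inc}
 v_n=\mathrm{Ext}_{\Phi_n(\Omega)}\big(\gamma_{n+1}\circ\gamma_n^{-1}-\mathrm{id}\big),\qquad \Phi_{n+1}=(\mathrm{id}+v_n)\circ\Phi_n .
\end{equation}

\begin{theorem}\label{thm:large}
Assume that there are numbers $0\le\ell_n\le1/(2C_0)$, $0\le n<N$, with
\[
 |(\gamma_{n+1}-\gamma_n)(x)-(\gamma_{n+1}-\gamma_n)(y)|\le\ell_n|\gamma_n(x)-\gamma_n(y)|\qquad\text{for }x,y\in\partial\Omega,
\]
and let $S=\sum_n\ell_n$. Then \eqref{eq:inc} is well defined, $\Phi_N=\gamma_N$ on $\partial\Omega$, $\Phi_N$ preserves orientation, and
\[
 e^{-2C_0S}|x-y|\le|\Phi_N(x)-\Phi_N(y)|\le e^{C_0S}|x-y|\qquad\text{for }x,y\in\overline\Omega .
\]
\end{theorem}

\begin{proof}
Suppose that $\Phi_n$ is the restriction of an orientation-preserving homeomorphism of $\R^d$ and equals $\gamma_n$ on $\partial\Omega$. Then $\Phi_n(\Omega)$ is bounded and open with boundary $\gamma_n(\partial\Omega)$, and the boundary datum in \eqref{eq:inc} is $\ell_n$-Lipschitz. By Theorem~\ref{thm:cont} and Kirszbraun's theorem, $v_n$ extends to $\R^d$ with Lipschitz constant at most $C_0\ell_n\le1/2$. So $\mathrm{id}+v_n$ is an orientation-preserving homeomorphism of $\R^d$ that changes distances by a factor between $1-C_0\ell_n\ge e^{-2C_0\ell_n}$ and $1+C_0\ell_n\le e^{C_0\ell_n}$. The claim follows by induction.
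\end{proof}

The theorem applies, with small enough time steps, to every motion on a bounded time interval that is uniformly bi-Lipschitz on the boundary and whose velocity is uniformly Lipschitz in space. In that case $S$ is bounded independently of the step size. Over long times, incremental techniques are observed to accumulate distortion \cite{SS,HHZK}. This is avoided by starting each extension from the reference domain.

\begin{corollary}\label{cor:ramp}
Let $g:\partial\Omega\to\R^d$ be Lipschitz and assume that, for some $m>0$,
\begin{equation}\label{eq:chord}
 |x-y+s(g(x)-g(y))|\ge m|x-y|\qquad\text{for }x,y\in\partial\Omega,\ s\in[0,1].
\end{equation}
Let $N\ge2C_0\Lip(g)/m$ be a positive integer and $\gamma_n=\mathrm{id}+\frac nNg$. Then $\Phi_N$ is an orientation-preserving extension of $\mathrm{id}+g$ with bi-Lipschitz constant at most $\exp(2C_0\Lip(g)/m)$. For fixed $\Omega$, $\beta$ and $N$, it depends only on $g$.
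\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:large} with $\ell_n=\Lip(g)/(mN)$.
\end{proof}

\begin{remark}
Condition \eqref{eq:chord} holds whenever any technique at all gives uniformly bi-Lipschitz maps for the displacements $sg$, $0\le s\le1$. For example, it covers the rotation of the inner circle of an annulus by any angle in $(-\pi,\pi)$. For radii $1/2$ and $1$, a single harmonic extension folds beyond about $51^\circ$ \cite{SV}. No operator that depends only on $g$, and continuously so, can give homeomorphisms for all angles in $[-\pi,\pi]$. Indeed, both endpoints give the same $g$, whereas the angle swept by the image of a radial segment would change by $2\pi$.
\end{remark}

\section{Conclusion}

A scalar coefficient that grows like $\delta^{-\beta}$ in the sense of \eqref{eq:adm} makes the second order extension Lipschitz stable on every bounded open set. For pure powers, the threshold $\beta=d-1$ is exact. The stability carries over to finite elements on quasi-uniform meshes and, above the threshold, on mildly graded meshes. Learning can therefore be confined to a class such as \eqref{eq:nn}, in which every operator has the guarantee.

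We have not tracked the size of $C_0$, $C_1$ and $\epsilon_0$, and we report no numerical experiments. The discrete guarantee requires $\Lip(g)<1/C_1$, and the results on large deformations concern the spatially continuous problem. Anisotropic boundary layer meshes and distance-weighted linear elasticity are not covered.

\appendix

\section{Counterexamples}\label{app}

\subsection{Exponents below \texorpdfstring{$d-1$}{d-1}}

\begin{proposition}\label{prop:sharp}
Let $\alpha=\delta^{-\beta}$ with $0\le\beta<d-1$. Then \eqref{eq:stable} does not hold with one constant for all spherical shells. For any $k$, its discrete version does not hold with one constant for all Kuhn triangulations of finite unions of lattice cubes.
\end{proposition}

\begin{proof}
Let $\Omega=\{t<|x|<1\}$ with $0<t<1/4$. Let $g=0$ on the inner sphere and $g=e_1$ on the outer one, so that $\Lip(g)<2$. The solution is $u=U(|x|)e_1$, where
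\[
 U'(r)=Z^{-1}\delta^\beta r^{1-d},\qquad Z=\int_t^1\delta^\beta r^{1-d}\,dr\le(1+t^{\beta+2-d})\log(1/t).
\]
Hence $U'(2t)\ge2^{1-d}\big((t^{d-1-\beta}+t)\log(1/t)\big)^{-1}$, which tends to infinity as $t\to0$.

Now fix $t$ and triangulate the lattice cubes of side $h$ contained in $\Omega$. Prescribe $0$ on the part of the boundary near the inner sphere and $e_1$ on the rest. For small $h$, this datum is $2$-Lipschitz. If the discrete estimate held with a constant $C_1$, a subsequence of the discrete solutions, extended by Kirszbraun's theorem, would converge uniformly on $\overline\Omega$ as $h\to0$, with weakly-$*$ convergent gradients. The coefficients $\alpha_h$ converge to $\delta^{-\beta}$ locally uniformly. Testing with $I_h\chi$ for $\chi\in C_c^\infty(\Omega)$ shows that the limit solves \eqref{eq:pde}. It equals $u$, since the uniqueness argument in Theorem~\ref{thm:cont} applies to every $\beta$. So $\Lip(u)\le2C_1$ for all $t$, a contradiction.
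\end{proof}

\subsection{Coefficients that depend only on the gradient}

Let $a\in C^1((0,\infty))$ be positive and of power-type growth, in the sense that for some $\Lambda\ge1$,
\begin{equation}\label{eq:growthtype}
 \Lambda^{-1}\le1+2s\,a'(s)/a(s)\le\Lambda\qquad\text{for }s>0 .
\end{equation}
This includes the $p$-Laplacian for $1<p<\infty$. It also includes the softplus ansatz of \cite{HHZK} for all values of the weights, since with the usual smoothings of the positive part that ansatz satisfies $a\ge c(1+s)$ and $0\le a'\le C$. The extension with $\alpha=a(|\nabla u|^2)$ is the unique minimizer of the associated strictly convex energy. The following proof adapts the classical barriers on cones \cite{Miller,Tolksdorf}.

\begin{proposition}\label{prop:fold}
Let $\Omega\subset\R^2$ be a bounded connected Lipschitz domain. In polar coordinates $(r,\varphi)$, assume that it coincides near $0$ with the sector $|\varphi|<\varphi_1$, where $\pi/2<\varphi_1<\pi$. Let $\chi:\R^2\to[0,1]$ be smooth, equal to $1$ near $0$, and not identically $1$ on $\partial\Omega$. If \eqref{eq:growthtype} holds, then for every $t>0$ the extension $u$ of $g=t\chi e_1$ has $\det(I+\nabla u)<0$ on a set of positive measure.
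\end{proposition}

\begin{proof}
Setting the second component to zero and truncating the first to $[0,t]$ does not increase the energy. Hence $u=(t-V)e_1$, where $V\ge0$ solves the scalar equation, vanishes on $\partial\Omega$ near $0$, and is not identically zero. Under \eqref{eq:growthtype}, nonnegative solutions are continuous and satisfy Harnack's inequality \cite{Lieberman}. So $V>0$ in $\Omega$.

Choose $\varphi_0\in(\pi/2,\varphi_1)$ and put $\mu=-\cos\varphi_0>0$ and $W=r^\lambda(\cos\varphi+\mu)$. Then $\nabla W\ne0$ for $r>0$ and $|\varphi|\le\varphi_0$. For $\lambda=1$, the Hessian of $W$ has the eigenvalues $0$ and $\mu/r$. By homogeneity and continuity, there is $\lambda\in(0,1)$ such that $\operatorname{tr}(QD^2W)>0$ for all symmetric matrices $Q$ with eigenvalues in $[\Lambda^{-1},\Lambda]$. By \eqref{eq:growthtype}, $cW$ is then a subsolution in $\Sigma=\{0<r<r_0,\ |\varphi|<\varphi_0\}$ for every $c>0$.

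Take $r_0$ small, and then $c$ so small that $cW\le V$ on the circular part of $\partial\Sigma$. For $\eta>0$, the function $(cW-V-\eta)_+$ has compact support in $\Sigma$. Testing with it and using strict monotonicity of the flux gives $V\ge cW$ in $\Sigma$.

Suppose that $\det(I+\nabla u)=1-\partial_1V\ge0$ almost everywhere. Integration along horizontal lines, starting on the sides of the corner, gives $V(x)\le C|x|$ near $0$. This contradicts $V\ge cW$, because $\lambda<1$.
\end{proof}

The proposition concerns the continuous problem. The fold can be smaller than the cells of a given mesh, so it is consistent with the successful simulations in \cite{HHZK}.

\end{document}
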